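# LayerNorm Induces U-Shaped Attention in Randomly Initialized Transformer Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

When the query and key matrices of a decoder are the identity, LayerNorm and the causal mask make the attention scores favor recent tokens. A standard initialization draws the two matrices independently, and then either of two keys is equally likely to outscore the other. We ask whether a positional bias nevertheless survives in the attention *weights*. We show that it does, with a different shape. In the limit of large width followed by long context, every layer after the first attends most to the start of the context, gives the last token exactly its uniform share, and attends least somewhere in between. This holds at every weight scale, with feed-forward networks and residual connections. When the first two layers have the same scale, we prove that the second layer has exactly one trough, with or without a ReLU feed-forward network. For attention-only layers, we also find the exact level of input anisotropy at which the trough disappears.

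## 1 Introduction

Decoders can recover token positions without a positional encoding (Haviv et al., 2022). Causal averaging makes the variance of a hidden state depend on its position (Chi et al., 2023; Li et al., 2026), and it makes nearby states similar (Zuo et al., 2025). Kim et al. (2025) identify the role of LayerNorm: in a parameter-free decoder, it causes the second-layer scores to increase toward the query. Their scores are cosine similarities up to a factor, because their query and key matrices are the identity. With independent random matrices, this recency bias in the scores vanishes.

One might conclude that attention at initialization is uniform on average, and Chowdhury (2026) models it in this way. Trained models, in contrast, show U-shaped retrieval accuracy (Liu et al., 2024) and U-shaped attention (Hsieh et al., 2024). Existing theories of the U shape concern influence accumulated through depth. Its early arm comes from composing causal layers (Wu et al., 2025). Its late arm comes from residual connections or an explicit positional bias (Herasimchyk et al., 2026; Chowdhury, 2026; Duerinckx et al., 2026).

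We show that both arms already appear in the attention weights of a single untrained layer, without any positional encoding. Similar keys receive correlated scores, so they compete for the same softmax mass, as similar options do in models of choice (Tversky, 1972). The similarity found by Kim et al. therefore penalizes interior keys, which have close competitors on both sides. We prove that the resulting valley exists in every layer after the first, and that it has a single trough in the second layer. We then determine the effects of residual connections and anisotropic embeddings. To our knowledge, this bias has not been identified before.

## 2 Theoretical Analysis

### 2.1 Preliminaries

We use a pre-LayerNorm decoder with $n$ tokens, $H$ heads of dimension $d_h$, and hidden size $d=Hd_h$. LayerNorm centers each row and rescales it to norm $\sqrt d$. In layer $l$, let $Y=\mathrm{LayerNorm}(X^{(l-1)})$. Each head computes $Q=YW_Q$, $K=YW_K$, $V=YW_V$ and

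$$S=QK^\top/\sqrt{d_h},\qquad A=\mathrm{Softmax}(\mathrm{Causal}(S)).$$

With $U$ denoting the concatenation of the head outputs $AV$, the layer returns

$$O^{(l)}=X^{(l-1)}+UW_O,\qquad X^{(l)}=O^{(l)}+\phi\big(\mathrm{LayerNorm}(O^{(l)})W_1\big)W_2 .$$

The feed-forward width is $4d$. The activation $\phi$ is either a nonconstant Lipschitz function or zero. We call the latter case *attention-only*.

All weights are independent centered Gaussians. The entries of $W_Q$ and $W_K$ in layer $l$ have variance $\tau_l/d$, where $\tau_l>0$, so each score has variance $\tau_l^2$. All other entries have variance $1/\text{fan-in}$. The usual fan-in initialization is $\tau_l=1$.

The embedding of token $i$ is

$$X_i^{(0)}=\gamma_d\big(\sqrt{1-\alpha}\,\epsilon_i+\sqrt\alpha\,\epsilon_0\big),$$

where the $\epsilon_i\sim\mathcal N(0,\mathbb I_d)$ are independent, $0\le\alpha<1$, and $0<\gamma_d\to\gamma\ge0$. The $\mathcal N(0,\mathbb I_d/d)$ embeddings of Kim et al. have $\alpha=0$ and $\gamma_d=d^{-1/2}$. **Unless stated otherwise we use these embeddings, so $\alpha=\gamma=0$.**

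Given $Y$ and $Q$, a row of $S$ is a centered Gaussian vector whose entries have equal variances. Thus $P(S_{ij}>S_{ik})=P(S_{ik}>S_{ij})$ at every width, and the recency probability of Kim et al. detects no bias. We study instead the head average $\bar A^{(l)}$ of the attention weights.

**Definition 1.** The *attention profile* of layer $l$ is

$$p_l(x)=\lim_{n\to\infty}\ \lim_{H,d_h\to\infty} n\,\bar A^{(l)}_{n,\lceil nx\rceil},\qquad 0<x\le1,$$

where the inner limit is in probability. The profile is *U-shaped* if there is a *trough* $x_*\in(0,1)$ such that $p_l'<0$ on $(0,x_*)$ and $p_l'>0$ on $(x_*,1]$.

Uniform attention corresponds to $p_l\equiv1$. This is the profile of the first layer, whose keys are exchangeable.

### 2.2 LayerNorm

Our first result applies to all later layers.

**Theorem 1.** *For every activation $\phi$, all scales $\tau_1,\tau_2,\ldots>0$ and every $l\ge2$, the profile $p_l$ exists and is a continuously differentiable probability density on $(0,1]$. Moreover:*

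1. *$p_l(x)<p_l(0+)<\infty$ for every $x\in(0,1]$;*
2. *$\int_0^x p_l>x$ for every $x\in(0,1)$;*
3. *$p_l(1)=1$ and $p_l'(1)>0$.*

*In particular, $p_l$ attains its minimum inside $(0,1)$, and this minimum is less than $1$.*

We outline the argument below and give the details in Appendices A.1–A.3.

*Proof Sketch.* The first attention layer produces a running average, and LayerNorm removes its decaying norm. The similarity of positions $nx$ and $ny$ then depends only on $x/y$. Later layers preserve this property. Hence

$$p_l(x)=\mathbb E\,\frac{M(x)}{I_1},\qquad I_T=\int_0^TM(y)\,dy,$$

for a log-normal process $M$ whose law is invariant under dilations of its argument.

Invariance gives $\mathbb E\log I_T=\log T+\mathbb E\log I_1$. Differentiating at $T=1$ yields $p_l(1)=1$, and Jensen's inequality yields $\mathbb E[I_x/I_1]\ge x$. A second use of invariance gives

$$p_l'(1)=\operatorname{Var}\big(M(1)/I_1\big)>0 .$$

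Finally, a Gaussian change of measure shows that correlation with the other keys lowers a key's expected weight. This correlation is weakest as $x\to0$. ∎

In the second layer we can determine the whole shape.

**Theorem 2.** *Let $\tau_2\le\tau_1$, and let the decoder be attention-only or use the ReLU activation. Then $p_2$ is U-shaped.*

This covers $\tau_1=\tau_2=\tau$ for every $\tau>0$, however large. The full proof is in Appendices A.4 and A.5.

*Proof Sketch.* We show that every critical point of $p_2$ is a strict local minimum. The key similarity has a corner on the diagonal, which contributes a positive term to the second derivative of $p_2$. At a critical point, the competition from later keys balances that from earlier keys, and this balance lets us bound the remaining terms. The estimate holds at all scales because a sharp first layer decorrelates the keys. The correlated part of the second-layer scores is controlled by

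$$\kappa=\tau_2^2e^{-\tau_1^2}\le 1/e .\qquad ∎$$

**Proposition 1.** *If the second-layer LayerNorm is removed from an attention-only decoder, then $p_2\equiv1$.*

The proof is in Appendix A.6. LayerNorm is therefore what keeps the bias at order one as the context grows.

### 2.3 Residual Connection

When $\gamma=0$, deleting the residual connection around the first attention sublayer does not change $p_2$. The late arm of the U therefore does not require that connection. The connection starts to matter when the embedding is comparable to the first attention output, that is, when $\gamma$ is of order $n^{-1/2}$.

**Proposition 2.** *Let the decoder be attention-only, with $\tau_2\le\tau_1$, $\alpha=0$ and $n\gamma^2\to c\in[0,\infty)$. Then $p_2$ is U-shaped for every $c$, and its trough tends to $0$ as $c\to\infty$.*

A strong residual connection thus makes the profile increasing over almost the entire context. The proof is in Appendix A.5.

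### 2.4 Distribution of Input Token Embeddings

The recency bias of Kim et al. persists at every anisotropy level $\alpha$. The attention profile instead has a sharp transition.

**Proposition 3.** *Let the decoder be attention-only, with $\tau_2\le\tau_1$, $n\alpha\to a\in[0,\infty)$ and $n\gamma^2\to c\in[0,\infty)$. If*

$$a\,\big(e^{\tau_1^2}-2\big)<e^{\tau_1^2}+2c,$$

*then $p_2$ is U-shaped. Otherwise $p_2$ is strictly decreasing.*

The proof is in Appendix A.5. The threshold does not involve $\tau_2$. If $\tau_1^2\le\log2$, no value of $a$ removes the trough. If $\tau_1=1$ and $c=0$, the trough disappears at $a=e/(e-2)\approx3.78$.

## 3 Quantitative Analysis

We first relate the profile to recency bias. Let $G_l(x,y)$ be the limiting cosine similarity between the inputs of layer $l$ at positions $nx$ and $ny$. Recency bias in the sense of Kim et al. corresponds to $G_l(1,\cdot)$ being strictly increasing.

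**Proposition 4.** *Fix $l\ge2$ and the scales of the earlier layers. As $\tau_l\to0$, uniformly in $x$,*

$$p_l(x)=1+\tau_l^2\,\pi_l(x)+O(\tau_l^4),\qquad \pi_l(x)=\int_0^1\!\!\int_0^1G_l-\int_0^1G_l(x,y)\,dy .$$

*The function $\pi_l$ is strictly convex if and only if $G_l(1,\cdot)$ is strictly increasing.*

To first order, then, recency bias with identity queries and keys is equivalent to convexity of the profile with independent ones. In the second layer of an attention-only decoder, this gives

$$p_2(x)=1+\tfrac23\,\kappa\,(1-\sqrt x)(1-2\sqrt x)+O(\kappa^2).\tag{1}$$

The first-order term is positive on the first quarter of the context and negative on $(1/4,1)$. At $\tau_1=\tau_2=1$, it amounts to about $+25\%$ at the start and $-3\%$ at its minimum. The next result locates the trough and shows that the valley can be arbitrarily deep.

**Proposition 5.** *Let the decoder be attention-only.*

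1. *If $\tau_2\le\tau_1$, then $\Big|\log\dfrac{\sqrt{x_*}}{3(1-\sqrt{x_*})}\Big|\le3\kappa$. In particular, if $\tau_1=\tau_2=\tau$, then $x_*\to9/16$ both as $\tau\to0$ and as $\tau\to\infty$.*
2. *If $\tau_1$ is fixed and $\tau_2\to\infty$, then $p_2(x)\to0$ for every $x\in(0,1)$, while $p_2(1)=1$.*

Both propositions are proved in Appendix A.6.

## 4 Conclusion

Independent query and key matrices remove the recency bias from the attention scores, but its source remains in their correlations. The softmax converts these correlations into a valley in every layer after the first. In the second layer this valley has a single trough, which strong residual connections move toward the start and anisotropy can eliminate. Pairwise comparisons of scores cannot detect this effect, so diagnostics of positional bias should also examine the weights.

## Limitations

The head dimension and the number of heads tend to infinity before the context length, and we give no convergence rates. The bias is of order one only for small embeddings and weak anisotropy. As $a$ or $c$ grows, the covariance (3) approaches a constant and the profile flattens. We do not prove uniqueness of the trough for $l\ge3$, for other activations, or for $\tau_2>\tau_1$. We run no experiments, and we make no claim about trained models, positional encodings or retrieval accuracy.

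## References

- T.-C. Chi, T.-H. Fan, L.-W. Chen, A. Rudnicky, P. Ramadge. 2023. Latent positional information is in the self-attention variance of Transformer language models without positional embeddings. *ACL*.
- Y. Cho, L. Saul. 2009. Kernel methods for deep learning. *NeurIPS*.
- B. D. Chowdhury. 2026. Lost in the middle at birth: An exact theory of Transformer position bias. arXiv:2603.10123.
- O. Davidovich, Z. Ringel. 2026. Algorithmic task capture, computational complexity, and inductive bias of infinite Transformers. arXiv:2603.11161.
- M. Duerinckx, B. Geshkovski, S. Rossi. 2026. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213.
- A. Haviv, O. Ram, O. Press, P. Izsak, O. Levy. 2022. Transformer language models without positional encodings still learn positional information. *Findings of EMNLP*.
- H. Herasimchyk, R. Labryga, T. Prusina, S. Laue. 2026. A structural theory of position bias in Transformers. arXiv:2602.16837.
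- J. Hron, Y. Bahri, J. Sohl-Dickstein, R. Novak. 2020. Infinite attention: NNGP and NTK for deep attention networks. *ICML*.
- C.-Y. Hsieh et al. 2024. Found in the middle: Calibrating positional attention bias improves long context utilization. *Findings of ACL*.
- J. Kim, X. Liu, Z. Lin, L. Ji, Y. Gong, E. Choi. 2025. LayerNorm induces recency bias in Transformer decoders. arXiv:2509.21042.
- S. Li, Y. Tong, H. Wang, T. Hu. 2026. Transformers are born biased. arXiv:2602.05927.
- N. F. Liu et al. 2024. Lost in the middle: How language models use long contexts. *TACL*.
- G. M. Molchan. 1999. Maximum of a fractional Brownian motion: Probabilities of small values. *Communications in Mathematical Physics*.
- G. Samorodnitsky, Y. Shen. 2013. Is the location of the supremum of a stationary process nearly uniformly distributed? *Annals of Probability*. arXiv:1110.1599.
- A. Tversky. 1972. Elimination by aspects: A theory of choice. *Psychological Review*.
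- X. Wu, Y. Wang, S. Jegelka, A. Jadbabaie. 2025. On the emergence of position bias in Transformers. arXiv:2502.01951.
- C. Zuo, P. Guerzhoy, M. Guerzhoy. 2025. Position information emerges in causal Transformers without positional encodings via similarity of nearby embeddings. arXiv:2501.00073.

## A Proofs

### A.1 The Wide Limit

The first lemma is the causal version of a known recursion (Hron et al., 2020; see also Davidovich and Ringel, 2026).

Write $\operatorname{cor}(\Sigma)_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Let $\psi(\rho)=\mathbb E[\phi(\xi)\phi(\xi')]$ for standard Gaussians $\xi,\xi'$ with correlation $\rho$. By the Hermite expansion, $\psi$ is a power series with nonnegative summable coefficients. It is strictly increasing on $[0,1]$ if $\phi$ is nonconstant.

Starting from $G^{(1)}=(1-\alpha)\mathbb I+\alpha\mathbf 1\mathbf 1^\top$ and $\Sigma^{(0)}=\gamma^2G^{(1)}$, define

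$$\tilde\Sigma^{(l)}=\Sigma^{(l-1)}+\mathbb E[AG^{(l)}A^\top],\qquad \Sigma^{(l)}=\tilde\Sigma^{(l)}+\psi(\operatorname{cor}\tilde\Sigma^{(l)}),\qquad G^{(l+1)}=\operatorname{cor}\Sigma^{(l)}.$$

Here $\psi$ acts entrywise, and $A$ is the causal softmax of a centered Gaussian matrix $S$ with

$$\mathbb E[S_{ij}S_{i'j'}]=\tau_l^2\,G^{(l)}_{ii'}G^{(l)}_{jj'}.\tag{2}$$

By induction $G^{(l)}$ has nonnegative entries, so $\tilde\Sigma^{(l)}_{ii}\ge1/i$ and the recursion is well defined.

**Lemma 1.** *For fixed $n$, as $H,d_h\to\infty$, we have $X^{(l)}X^{(l)\top}/d\to\Sigma^{(l)}$ and $\bar A^{(l)}\to\mathbb EA$ in probability.*

*Proof.* We argue by induction. Suppose that $\hat G=YY^\top/d\to G^{(l)}$, which holds for $l=1$ by the law of large numbers, and condition on the earlier layers.

In each head, the columns of $Q$ and $K$ are independent $\mathcal N(0,\tau_l\hat G)$ vectors. The score matrix is therefore a normalized sum of $d_h$ i.i.d. centered matrices with covariance $\tau_l^2\hat G\otimes\hat G$ and bounded moments. The central limit theorem gives (2). The heads are i.i.d., so $\bar A^{(l)}\to\mathbb EA$.

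The matrix $UU^\top/d$ is the head average of $A(VV^\top/d_h)A^\top$, and $V$ is independent of $A$. It therefore converges to $\mathbb E[AG^{(l)}A^\top]$. Given $U$, the columns of $UW_O$ are i.i.d. $\mathcal N(0,UU^\top/d)$. Their empirical covariance has the same limit, and their empirical cross-covariance with $X^{(l-1)}$ vanishes. The row means also vanish, so the centering in LayerNorm is negligible.

The same argument applies to the feed-forward sublayer, whose hidden activations have limiting Gram matrix $\psi(\operatorname{cor}\tilde\Sigma^{(l)})$. ∎

### A.2 The Long-Context Limit

For an $n\times n$ matrix $B$, write $B[x,y]=B_{\lceil nx\rceil,\lceil ny\rceil}$. Suppose that correlation matrices $G_n$ satisfy $G_n[x,y]\to G(x,y)$ for all $x\ne y$, where $G$ is continuous on $(0,1]^2$. Note that $G(x,x)$ may be less than $1$.

The kernel $G$ is positive semidefinite. Indeed, in a quadratic form we can replace each point by $m$ distinct nearby points that share its coefficient equally. The diagonal of $G_n$ then contributes $O(1/m)$. Let $n\to\infty$, let the points coalesce, and let $m\to\infty$.

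Let $Z$ be a measurable centered Gaussian process with covariance $C=\tau^2G$, and put

$$M(y)=e^{Z(y)-C(y,y)/2},\qquad I_x=\int_0^xM(y)\,dy .$$

Define $M^\rho$ in the same way from $\rho Z+\sqrt{1-\rho^2}Z'$, where $Z'$ is an independent copy of $Z$.

The variables $M(y)$ have uniformly bounded moments of each positive and negative order, and they are continuous in $y$ in every $L^r$ with $r<\infty$. By Jensen's inequality, $I_x/x$ also has bounded moments of each order. These facts justify the exchanges of limits, integrals and expectations below.

**Lemma 2.** *Let $A$ be defined as in (2) from $G_n$ and $\tau$. Then*

$$n\,\mathbb EA_{n,\lceil nx\rceil}\to p(x):=\mathbb E\frac{M(x)}{I_1},$$

$$\mathbb E[AG_nA^\top][x,x']\to\Gamma(x,x',\rho):=\mathbb E\,\frac{\int_0^x\int_0^{x'}M(y)M^\rho(y')G(y,y')\,dy'dy}{\int_0^xM\,\int_0^{x'}M^\rho},$$

*where $\rho=G(x,x')$ if $x\ne x'$, and $\rho=1$ if $x=x'$.*

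*Proof.* Put $W(y)=e^{S[x,y]-\tau^2/2}$ for $\lceil ny\rceil\le\lceil nx\rceil$, and $W(y)=0$ otherwise. Define $W'$ likewise from $x'$. Then $(AG_nA^\top)[x,x']$ is the first of the three integrals

$$\iint W(y)W'(y')G_n[y,y'],\qquad \int W,\qquad\int W'$$

divided by the product of the other two.

Draw independent uniform points $y_1,\dots,y_m$ in $(0,1]$. Replace the integrals by sample averages, using pairs of distinct indices for the double integral. The $L^2$ error is $O(m^{-1/2})$, uniformly in $n$.

For fixed $m$, the Gaussian covariances converge as $n\to\infty$, so

$$\big(W(y_k),W'(y_k)\big)_{k\le m}\Rightarrow\big(1_{y_k\le x}\,M(y_k)N_k,\ 1_{y_k\le x'}\,M^\rho(y_k)N_k'\big)_{k\le m}.$$

The log-normal factors $N_k,N_k'$ account for the excess variance $\tau^2(1-G(y_k,y_k))$. Given the sample points, they have mean one, and the pairs $(N_k,N_k')$ are independent of each other and of $(Z,Z')$. As $m\to\infty$, the limiting sample averages therefore converge in $L^2$ to the three integrals in $\Gamma$.

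It follows that the three original integrals converge jointly in law. Their ratio is bounded by $1$ in absolute value, so its expectation converges.

For the first claim, apply the same argument to row $n$, with $x$ as an additional fixed sample point. This gives $nA_{n,\lceil nx\rceil}\Rightarrow M(x)N/I_1$, where $N$ is independent of $M$ and has mean one. In this row $1/\int W\le\int 1/W$, which gives uniform integrability. ∎

**Lemma 3.** *Let $b=e^{\tau_1^2}$, $n\alpha\to a$ and $n\gamma^2\to c$. Then*

$$n\tilde\Sigma^{(1)}[x,y]\to a+\frac1{\max(x,y)}\quad(x\ne y),\qquad n\tilde\Sigma^{(1)}[x,x]\to a+c+\frac bx .$$

*Proof.* Up to a term that is constant within each row, the columns of $S$ are i.i.d. with covariance $\tau_1^2(1-\alpha)G^{(1)}$. For $j\le i$, exchangeability gives

$$\mathbb E[AA^\top]_{ij}=j\,\mathbb E[A_{i1}A_{j1}]=\tfrac1i\,\mathbb E\big[(iA_{i1})(jA_{j1})\big].$$

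Let $j\to\infty$ and $\alpha\to0$. By the law of large numbers, each factor converges in law to $e^{\tau_1\xi-\tau_1^2/2}$ with $\xi$ standard Gaussian. The two limits are independent if $i\ne j$. Uniform integrability holds as in Lemma 2, so the last expectation tends to $1$ if $i\ne j$ and to $b$ if $i=j$. Now use

$$\tilde\Sigma^{(1)}=\gamma^2G^{(1)}+\alpha\mathbf 1\mathbf 1^\top+(1-\alpha)\,\mathbb E[AA^\top].\qquad∎$$

In an attention-only decoder, Lemma 2 thus applies to the second layer with

$$C(x,y)=\tau_2^2\,h(x)h(y)\Big(a+\frac1{\max(x,y)}\Big),\qquad h(x)=\Big(a+c+\frac bx\Big)^{-1/2}.\tag{3}$$

This is the counterpart of the factorization $g(i)h(j)$ of Kim et al.

**Lemma 4.** *Let $\alpha=\gamma=0$ and $l\ge2$. Then $G^{(l)}[x,y]\to k_l(\log(x/y))$ for $x\ne y$. The function $k_l$ is continuous and even, has a limit at infinity, and satisfies $k_l(t)>k_l(\infty)\ge0$ for all $t$.*

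*Proof.* Call a sequence of matrices *regular* if it has an off-diagonal limit of this form and its entries $[x,x]$ converge to a positive constant independent of $x$. Regularity is preserved by sums, by $\operatorname{cor}$, and by adding a sequence whose entries $[x,y]$ all tend to zero. For nonconstant $\phi$, it is also preserved by applying $\psi$ to correlation matrices.

The map $G_n\mapsto\mathbb E[AG_nA^\top]$ preserves regularity as well. The function $\Gamma$ is symmetric in $(x,x')$, and it is continuous by bounded convergence. It depends only on $x/x'$ and $\rho$, because $G$ is dilation invariant. It is an average of values of $G$, so it exceeds $k(\infty)$.

It remains to check that $\Gamma(x,1,\rho)\to k(\infty)$ as $x\to0$, uniformly in $\rho$. The expected weight of $y'\le\sqrt x$ is $\mathbb E[I_{\sqrt x}/I_1]$, which tends to zero. All other pairs have $y/y'\le\sqrt x$, which gives the claim.

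By Lemma 3, $\tilde\Sigma^{(1)}[x,y]\to0$, and $\operatorname{cor}\tilde\Sigma^{(1)}$ is regular with $k(t)=b^{-1}e^{-|t|/2}$. Hence $G^{(2)}$ is regular, with

$$k_2(t)=b^{-1}e^{-|t|/2}\quad\text{if }\phi=0,\qquad k_2(t)=\psi\big(b^{-1}e^{-|t|/2}\big)/\psi(1)\quad\text{otherwise}.\tag{4}$$

The closure properties complete the induction. ∎

### A.3 Proof of Theorem 1

Define

$$q(x,y)=\mathbb E\frac{M(x)M(y)}{I_1^2},\qquad J(x)=\int_0^1e^{C(x,z)}M(z)\,dz .$$

By the Cameron–Martin formula, weighting the law of $Z$ by $M(x)$ shifts its mean by $C(x,\cdot)$. For any covariance as in Lemma 2, this gives

$$p(x)=\mathbb E\frac1{J(x)},\tag{5}$$

$$q(x,y)=\mathbb E\frac{e^{C(x,y)}M(y)}{J(x)^2}=e^{C(x,y)}\,\mathbb E\Big[\Big(\int_0^1e^{C(x,z)+C(y,z)}M(z)\,dz\Big)^{-2}\Big].\tag{6}$$

By Lemmas 1, 2 and 4, the profile $p=p_l$ exists, with $C(x,y)=\tau_l^2k_l(\log(x/y))$. Clearly $\int_0^1p=1$. Put $C_\infty=\tau_l^2k_l(\infty)$ and extend $Z$ to $(0,\infty)$. For every $T>0$, the process $M(T\,\cdot)$ has the same law as $M$.

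We exploit this invariance by varying the endpoint of the integral. Related devices appear in Molchan (1999) for exponential functionals, and in Samorodnitsky and Shen (2013) for the location of the maximum of a stationary process.

*Part 1.* We have $C(x,z)>C_\infty$, and $C(x,z)\to C_\infty$ as $x\to0$. By (5) and dominated convergence,

$$p(x)<e^{-C_\infty}\,\mathbb E[1/I_1]=p(0+)<\infty.$$

*Part 2.* Since $I_x$ has the law of $xI_1$,

$$\mathbb E\log(I_x/I_1)=\log x.\tag{7}$$

By Jensen's inequality, $\int_0^xp=\mathbb E[I_x/I_1]\ge x$, with equality only if $I_x=xI_1$ almost surely.

Suppose that this happens for some $x<1$. Dilation invariance gives $I_{x^m}=x^mI_1$ almost surely for all $m$. Therefore

$$\int_0^1\!\!\int_0^1e^{C}=\mathbb E[I_1^2]=x^{-m}\,\mathbb E[I_{x^m}I_1]=x^{-m}\int_0^{x^m}\!\!\int_0^1e^{C}\longrightarrow e^{C_\infty}.$$

This contradicts $C>C_\infty$.

*Part 3.* The function $T\mapsto\log I_T$ is locally absolutely continuous. Its derivative $M(T)/I_T$ has expectation $p(1)/T$. Thus $\mathbb E\log(I_x/I_1)=p(1)\log x$, and (7) gives $p(1)=1$.

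Dilation invariance also gives $xp(x)=\mathbb E[M(1)/I_{1/x}]$. Differentiating and dilating back,

$$\big(xp(x)\big)'=x^{-2}\,\mathbb E\frac{M(1)M(1/x)}{I_{1/x}^2}=q(x,1).\tag{8}$$

Since $q$ is continuous, $p$ is continuously differentiable, and

$$p'(1)=q(1,1)-1=\operatorname{Var}\big(M(1)/I_1\big).$$

If this variance vanished, then $M(T)/I_T=1/T$ almost surely for each $T$. Integrating would give $I_x=xI_1$, which was excluded in Part 2. ∎

### A.4 Proof of Theorem 2

Write $D=x\,\partial_x$. The second-layer covariances given by (3) and (4) are smooth up to the diagonal from either side, and $DC$ and $D^2C$ are bounded. We may take $Z$ continuous on $(0,1]$, by Kolmogorov's criterion. Let $\Delta(x)=DC(x,x+)-DC(x,x-)$ be the jump in the second argument.

Splitting the integral defining $J$ at $x$ gives $DJ=\int_0^1 DC\,e^CM\,dy$ and

$$D^2J=\int_0^1\big(D^2C+(DC)^2\big)e^{C}M\,dy-x\Delta(x)\,e^{C(x,x)}M(x).$$

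Also $D^2(1/J)=2(DJ)^2/J^3-D^2J/J^2$. By (5) and (6), $p$ is twice continuously differentiable, and

$$Dp=-\int_0^1DC\;q(x,y)\,dy,\tag{9}$$

$$D^2p\ \ge\ x\Delta(x)\,q(x,x)-\int_0^1\big(D^2C+(DC)^2\big)\,q(x,y)\,dy.\tag{10}$$

If $C(x,z)-C(y,z)\le\delta$ for all $z$, then the last expression in (6) gives

$$q(x,y)\le e^{C(x,y)-C(x,x)+2\delta}\,q(x,x).\tag{11}$$

In each case we will prove that

$$D^2p(x)>0\quad\text{whenever }x\in(0,1]\text{ and }Dp(x)=0.\tag{12}$$

This implies that $Dp$ has at most one zero, and that it is negative before that zero and positive after it. Moreover, $Dp$ cannot be positive on all of $(0,1)$, because $p<p(0+)$. For the covariance (3), this last inequality follows as in Part 1 above, with $C_\infty=0$.

Consequently, (12) implies that **$p$ is U-shaped if $Dp(1)>0$, and strictly decreasing otherwise.**

The attention-only case of Theorem 2 is the case $a=c=0$ of Appendix A.5. We treat ReLU here.

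*Proof for ReLU.* Put $\bar\psi=\psi/\psi(1)$. Then $\bar\psi'(\rho)=\frac12+\frac1\pi\arcsin\rho$ (Cho and Saul, 2009). By (4), $C(x,y)=\chi(r)$, where

$$r=|\log(x/y)|,\qquad \rho=b^{-1}e^{-r/2},\qquad \chi(r)=\tau_2^2\,\bar\psi(\rho).$$

Let $F=-\chi'=\frac12\tau_2^2\,\rho\,\bar\psi'(\rho)$ and $F_0=F(0)$. The function $F$ is positive and decreasing, with

$$F_0\le\frac{\kappa}{2}\le\frac1{2e},\qquad F(r)\le F_0\,e^{-r/2}.$$

We have $DC=F$ for $y>x$ and $DC=-F$ for $y<x$. Hence $D^2C=-F'$ and $\Delta=2F_0$.

Since $\chi$ is convex and decreasing, the triangle inequality shows that (11) applies with $\delta=\chi(0)-\chi(r)$. This gives

$$q(x,y)\le e^{\chi(0)-\chi(r)}q(x,x)\le e^{F_0\min(r,2)}\,q(x,x).\tag{13}$$

Suppose that $Dp(x)=0$. By (9), the integrals of $Fq$ over $(0,x)$ and $(x,1)$ are equal. Substituting $y=xe^{-r}$ in the first and using (13),

$$\int_0^1(F+F^2)\,q\,dy\le2(1+F_0)\int_0^xFq\,dy\le 2F_0\,x\,q(x,x)\,\frac{1+F_0}{3/2-F_0}.\tag{14}$$

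The last fraction is at most $(2e+1)/(3e-1)<0.9$.

The rest of the integrand in (10) is $(-F'-F)\,q$. On either side of $x$ we have $|dy|\le xe^r\,dr$, so (13) gives

$$\int_0^1(-F'-F)\,q\,dy\le2e^{1/e}\,x\,q(x,x)\int_0^\infty\big(-(e^rF)'\big)_+\,dr.\tag{15}$$

The last integral is the total decrease of $e^rF(r)$. This function is a constant multiple of

$$\omega(\rho)=\frac1{2\rho}+\frac{\arcsin\rho}{\pi\rho},$$

which is convex on $(0,1]$ and has $\omega(1)=1$.

We also have $\omega\ge0.94$. With $\rho=\cos\theta$, this says that $\theta/\pi+0.94\cos\theta\le1$ on $[0,\pi/2]$. The left side is concave, and its maximum, at $\sin\theta=1/(0.94\pi)$, is less than $0.995$.

As $r$ grows, $\rho$ decreases. So $e^rF$ can decrease only on an initial interval, during which $\omega$ falls from at most $1$ to at least $0.94$. Its total decrease is therefore at most $0.06F_0$. Combining (10), (14) and (15),

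$$D^2p\ge2F_0\,x\,q(x,x)\big(1-0.9-0.06\,e^{1/e}\big)>0,$$

since $e^{1/e}<1.45$. This proves (12), and $Dp(1)>0$ by Theorem 1. ∎

### A.5 Proof of Propositions 2 and 3

Let $C$ be given by (3), and set

$$u=\frac{b}{2\,(b+(a+c)x)},\qquad w=\frac1{1+ax},\qquad v=w-u .$$

Direct differentiation gives $Du=u(2u-1)$ and $Dw=w(w-1)$. It also gives $DC=uC$ for $y>x$ and $DC=-vC$ for $y<x$. Hence $\Delta=wC(x,x)$, and (9) becomes

$$Dp=vL-uR,\qquad L=\int_0^xCq\,dy,\quad R=\int_x^1Cq\,dy.\tag{16}$$

Suppose that $Dp(x)=0$. Then $uR=vL$, and in particular $v\ge0$. We prove (12) in three steps.

*Step 1: a bound on the covariance.* Put $\zeta=\sqrt{2u/w}$, which lies in $(0,\sqrt2]$. We have $C(x,x)=\tau_2^2\zeta^2/b$, and $C(y,y)\le\tau_2^2$ for all $y$. By the Cauchy–Schwarz inequality and $\tau_2\le\tau_1$,

$$C(x,y)\le\tau_1^2e^{-\tau_1^2/2}\,\zeta\le\tfrac2e\,\zeta\le\Lambda:=\tfrac34\,\zeta .$$

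*Step 2: the balance condition.* Using $uR=vL$,

$$\int_0^1 D^2C\;q\,dy=(u^2+Du)R+(v^2-Dv)L=\big[v(3u-1)+v^2-Dv\big]L=uwL,$$

$$\int_0^1(DC)^2q\,dy\le\Lambda\,(u^2R+v^2L)=\Lambda vwL .$$

Thus (10) yields

$$D^2p\ge w\big[\,xC(x,x)q(x,x)-(u+\Lambda v)L\,\big].\tag{17}$$

For $y<x$, put $s=h(y)/h(x)\in(0,1)$. Then $C(x,y)=sC(x,x)$, and $C(y,z)\ge sC(x,z)$ for all $z$. So (11) applies with $\delta=(1-s)\Lambda$, and $q(x,y)\le e^{2\Lambda(1-s)}q(x,x)$. Therefore

$$L\le m(2\Lambda)\,xC(x,x)q(x,x),\qquad m(\lambda)=\max_{0\le s\le1}s\,e^{\lambda(1-s)} .$$

The function $m$ is nondecreasing, and $m(\lambda)=e^{\lambda-1}/\lambda$ for $\lambda\ge1$. By (17), it remains to show that $(u+\Lambda v)\,m(2\Lambda)<1$.

*Step 3: a one-variable inequality.* Since $w\le1$ and $w\zeta^2=2u\le1$,

$$u+\Lambda v=w\,f(\zeta)\le\min(1,\zeta^{-2})\,f(\zeta),\qquad f(\zeta)=\tfrac12\zeta^2+\tfrac34\zeta-\tfrac38\zeta^3 .$$

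On $(0,1]$, both $f(\zeta)$ and $m(3\zeta/2)$ are nondecreasing.

On $[1,\sqrt2]$, the function $f(\zeta)/\zeta^2$ lies in $[\frac12,\frac78]$ and has derivative at most $-\frac34$. Its logarithmic derivative is thus at most $-\frac67$. The logarithmic derivative of $m(3\zeta/2)$ is $\frac32-\frac1\zeta<\frac67$.

The product is therefore largest at $\zeta=1$, so

$$(u+\Lambda v)\,m(2\Lambda)\le\tfrac78\cdot\tfrac23\sqrt e<0.97 .$$

This proves (12).

At $x=1$ we have $R=0$ and $L>0$. By (16), $Dp(1)$ has the sign of

$$v(1)=\frac1{1+a}-\frac b{2(a+b+c)},$$

which is positive exactly when $a(b-2)<b+2c$. This proves Proposition 3, the first claim of Proposition 2, and the attention-only case of Theorem 2.

Now let $a=0$. Then $0\le C\le\kappa$, so by (6) the values of $q(x,\cdot)$ differ by a factor of at most $e^{3\kappa}$. Also $v/u=1+2cx/b$. At the trough $x=x_*$, equation (16) therefore gives

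$$e^{-3\kappa}\le\Big(1+\frac{2cx}b\Big)\,\frac{x^{-1}\int_0^xh(y)\,dy}{\int_x^1h(y)\,dy/y}\le e^{3\kappa}.\tag{18}$$

We have $\sqrt y\,h(1)\le h(y)\le h(1)$. Hence, for each $\varepsilon>0$, the middle expression tends to infinity with $c$, uniformly in $x\in[\varepsilon,1)$. It follows that $x_*\to0$. ∎

### A.6 Proof of Propositions 1, 4 and 5

*Proof of Proposition 1.* Without the second LayerNorm, the proof of Lemma 1 gives (2) with $\Sigma^{(1)}$ in place of $G^{(2)}$. We have $\Sigma^{(1)}_{jj}\le1$, and $\Sigma^{(1)}_{nn}=O(1/n)$ by Lemma 3. So

$$\sigma^2:=\max_{j,k}\operatorname{Var}(S_{nk}-S_{nj})=O(1/n).$$

Now $nA_{nj}$ is the reciprocal of $\frac1n\sum_ke^{S_{nk}-S_{nj}}$. Jensen's inequality, applied to the expectation for the lower bound and to the average over $k$ for the upper bound, gives

$$e^{-\sigma^2/2}\le n\,\mathbb EA_{nj}\le e^{\sigma^2/2}.\qquad∎$$

*Proof of Proposition 4.* Write $\tau=\tau_l$. The kernel $G_l$ does not depend on $\tau$. Expanding $e^C$ in (5),

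$$p_l(x)=\mathbb E\frac1{I_1}-\tau^2\int_0^1G_l(x,y)\,\mathbb E\frac{M(y)}{I_1^2}\,dy+O(\tau^4).$$

Here $\mathbb E[M(y)/I_1^2]=\mathbb E[J(y)^{-2}]=1+O(\tau^2)$. Indeed, $1\le J(y)/I_1\le e^{\tau^2}$, and $1\le\mathbb E[I_1^{-2}]\le e^{3\tau^2}$ by Jensen's inequality. The condition $\int p_l=1$ determines the constant term, which proves the expansion.

Let $\Phi(T)=\int_0^Tk_l(\log s)\,ds$. Then

$$\int_0^1G_l(x,y)\,dy=x\,\Phi(1/x),\qquad \Phi'(T)=G_l(1,1/T)\quad(T\ge1).$$

Thus $\Phi$ is strictly concave on $[1,\infty)$ exactly when $G_l(1,\cdot)$ is strictly increasing. The transformation $\Phi\mapsto x\Phi(1/x)$ is an involution that preserves pointwise order and maps affine functions to affine functions. It therefore preserves strict concavity in both directions, which proves the equivalence.

For (1), equation (4) gives $C=\kappa\sqrt{\min(x,y)/\max(x,y)}$. Its integral in $y$ is $\kappa(2\sqrt x-\frac43x)$, and its double integral is $\frac23\kappa$. ∎

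*Proof of Proposition 5.* Part 1 is (18) with $c=0$ and $h(y)=\sqrt{y/b}$.

For Part 2, realize $Z(y)=\sqrt\kappa\,B_y/\sqrt y$ with a Brownian motion $B$. Almost surely, $B_y/\sqrt y$ is continuous on $(0,1]$, and it is unbounded above near $0$ by the law of the iterated logarithm. It therefore exceeds its maximum over $[x,1]$ by at least $1$ on some interval.

Since $C(y,y)$ is constant, it follows that $(I_1-I_x)/I_1\to0$ almost surely as $\kappa\to\infty$. Hence $\int_x^1p_2\to0$. By (8), $yp_2(y)$ is increasing, so

$$x\,p_2(x)\log(1/x)\le\int_x^1p_2\longrightarrow0 .$$

Finally, $p_2(1)=1$ by Theorem 1. ∎
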